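\documentclass[11pt]{article}
\usepackage[letterpaper, top=1in, bottom=1in, left=1.2in, right=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathbf{I}_d}

\title{The Round Complexity of Escaping Saddle Points\\ in Private Distributed Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether second-order stationary points (SOSP) are harder to find than first-order stationary points (FOSP) in differentially private distributed learning. Existing theory leaves this open for two reasons: \textbf{(i)} its private lower bounds come from convex problems, and \textbf{(ii)} its lower bounds for finding negative curvature restrict what a client may compute. We give an answer that covers arbitrary protocols. Suppose that $m\ge2$ heterogeneous clients hold $n$ records each, the model has dimension $d$, and $S=\sqrt m\,n\epsilon$. At any fixed small accuracy, a FOSP can be found in a constant number of rounds with $S=\tilde O(\sqrt d)$. We prove that the threshold for finding an SOSP in $R$ rounds is $S=\tilde\Theta(\sqrt d+d\,e^{-\Theta(R)})$. With $o(\log d)$ rounds, nothing therefore improves polynomially on releasing full noisy Hessians. For a single saddle point with condition number $\kappa$, we show that the optimal number of rounds is $\Theta(\sqrt\kappa\log(d/S))$ over essentially the whole range $\sqrt d\le S\le d$. The main tool is a bound on how fast two parties can learn a common null vector of their matrices. It also shows, without privacy, that every protocol sending $d^{2-\Omega(1)}$ bits needs $\Omega(\sqrt\kappa\log d)$ rounds.
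\end{abstract}

\section{Introduction}

In distributed learning, clients train a common model by exchanging messages with a server. When the server is not trusted, the messages themselves must satisfy differential privacy (DP)~\cite{dwork}. Two resources are then scarce: the records that pay for privacy and the rounds of communication.

For a non-convex loss, a small gradient does not exclude a saddle point. One therefore looks for a second-order stationary point (SOSP), at which the Hessian is also nearly positive semi-definite. Whether this costs more under DP than a first-order stationary point (FOSP) is a basic question of the area. Liu and Talwar~\cite{liutalwar} obtain an SOSP rate equal to the FOSP rate of~\cite{arora} and suggest that the second-order condition may be free. Tao, Zhang, Yu, Cheng, Dressler and Wang~\cite{tao}, who gave the first private SOSP algorithm for heterogeneous clients, expect it to be harder and ask for stronger lower bounds.

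The work~\cite{tao} also points to where a difficulty could lie. To inspect the curvature at a point, the server can collect noisy Hessians in one round, with error proportional to $d$. Power iteration would reduce the error to order $\sqrt d$, but it takes many rounds. These observations concern two particular procedures. A better protocol might conceivably achieve both few rounds and error $\sqrt d$.

\medskip
\noindent{\bf Limitations in the State-of-the-Art.} Known results do not exclude such a protocol. \textbf{(i)} The private lower bounds of~\cite{arora,lgr} use convex losses, so they cannot distinguish SOSP from FOSP. \textbf{(ii)} The multi-round lower bounds of~\cite{ser,kw} for finding an extreme eigenvector allow only linear measurements of the matrix. A client knows its own Hessian and may invert it, diagonalize it, or take any number of local steps before it replies.

\medskip
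\noindent{\bf Our Contributions.} We prove that no such protocol exists, and we determine the trade-off between data and rounds. Below, $S=\sqrt m\,n\epsilon$, and $\kappa$ is the ratio of the smoothness constant to the curvature tolerance.

\smallskip
\noindent{\bf 1. A round lower bound for arbitrary protocols:}
Two parties split $(1+\theta)d$ random linear equations that have a planted null vector. We show that each message multiplies what is known about that vector by at most $1+O(\theta)$. There is an additive term, but it is only about the square root of the total communication (Theorem~\ref{th-null}). The proof is a short entropy argument and places no restriction on the form of the messages.

\smallskip
\noindent{\bf 2. The optimal number of rounds for private saddle escape:}
Finding a direction of negative curvature takes $\Theta(\sqrt\kappa\log(d/S))$ rounds (Corollary~\ref{co-escape}). The upper bound is a block Chebyshev iteration that is seeded by its own privacy noise.

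\smallskip
\noindent{\bf 3. A separation between private SOSP and private FOSP:}
At fixed accuracy, the threshold for finding an SOSP in $R$ rounds is $S=\tilde\Theta(\sqrt d+d\,e^{-\Theta(R)})$. For a FOSP it is $\tilde\Theta(\sqrt d)$, already with constantly many rounds (Corollary~\ref{co-sep}). For $R=o(\log d)$ the gap is a factor $d^{1/2-o(1)}$.

\smallskip
Standard facts and the omitted proofs are in the Appendix.

\section{Related Work}

\paragraph{Private Stochastic Optimization}
Rates for private FOSP were obtained in~\cite{arora,luw}, and for private SOSP in~\cite{glot,luw,liutalwar,tao}. The noisy power method~\cite{hp} is the standard private tool for extreme eigenvectors. Our upper bound combines it with Chebyshev acceleration, as in block Krylov methods~\cite{musco} and Neon2~\cite{neon2}. Using the privacy noise as the perturbation, and stopping when the iterate has drifted far enough, follows~\cite{tao}. The main novelty of the present paper is the lower bound.

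\paragraph{Finding Negative Curvature}
Perturbed gradient descent escapes saddle points with polylogarithmic dependence on $d$~\cite{jin}. Simchowitz, El Alaoui and Recht~\cite{ser} proved that finding an extreme eigenvector needs $\Omega(\log d/\sqrt{\mathrm{gap}})$ matrix-vector products. We borrow their plan of showing that information about a planted vector grows at most geometrically. Kacham and Woodruff~\cite{kw} allow $d^{2-\Omega(1)}$ arbitrary linear measurements per round and obtain $\Omega(\log d/\log\log d)$ rounds. Nearly square Gaussian matrices were used for query lower bounds in~\cite{bhsw}. Dagan, Kur and Shamir~\cite{dks} proved a quadratic memory bound for finding an approximate null vector in one pass.

\paragraph{Distributed Learning}
Learning without a trusted server is studied in~\cite{lr,lgr,gao}, and the role of interaction in~\cite{stu}. For convex problems, Arjevani and Shamir~\cite{as} prove multi-round lower bounds for algorithms obeying a span condition, and a quadratic communication bound for one round. Our passage from privacy to information adapts the Fisher information bounds for federated privacy of Cai, Chakraborty and Vuursteen~\cite{ccv}. We also use the fact that the internal information cost of a protocol is at most its external cost~\cite{bbcr}.

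\section{Limitations of the State-of-the-Art}

\subsection{Limitation~1: Lower Bounds That Ignore Curvature}

For a convex loss every FOSP is an SOSP, and a reduction from mean estimation gives a threshold of order $\sqrt d$. The threshold of order $d$ for Hessian sharing in~\cite[Theorem~4]{tao} comes from the analysis of one algorithm. Since interaction removes the extra factor $\sqrt d$, any lower bound that explains this factor must count rounds.

\subsection{Limitation~2: Lower Bounds That Restrict the Messages}

A Gaussian matrix remains Gaussian after linear measurements. Lower bounds in the linear model rely on this description of the posterior. After an arbitrary message no such description is available. Moreover, a transcript of $d^{1.9}$ bits is far longer than the description of the hidden vector, so counting bits gives nothing. We need an inequality that holds for every posterior and whose error is much smaller than the length of the transcript.

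\section{Preliminaries}\label{sec-pre}

\noindent{\bf Notations.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information and $\KL$ is relative entropy. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. Tildes hide polylogarithmic factors, including factors in $\log(1/\delta)$.

\medskip
\noindent{\bf Stochastic Optimization.} Client $j\in[m]$ holds $n$ i.i.d.\ records from its own distribution $\mathcal D_j$. The loss $f$ is public. The local risks are $F_j(x)=\E_{z\sim\mathcal D_j}f(x;z)$ for $x\in\R^d$, and the objective is $F=\frac1m\sum_jF_j$. An instance is \emph{admissible} if it satisfies the following two assumptions.

\begin{assumption}\label{as-loss}
Every $f(\cdot;z)$ is $G$-Lipschitz, its gradient is $M$-Lipschitz, and its Hessian is $\rho$-Lipschitz.
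\end{assumption}

\begin{assumption}\label{as-gap}
$F(0)-\inf F\le U$.
\end{assumption}

Comparing the gradients at $x\pm tv$ shows that $\|\nabla^2f\|\le G/t+\rho t/2$ for all $t>0$. We therefore assume, without loss of generality, that $M^2\le2G\rho$. For a target accuracy $\alpha$ and privacy parameters $\epsilon\in(0,1]$, $\delta\in(0,1/3]$, put
\[
\gamma=\sqrt{\rho\alpha},\qquad \kappa=M/\gamma,\qquad S=\sqrt m\,n\epsilon .
\]
As usual we assume $\kappa\ge1$.

\begin{definition}[FOSP, SOSP and escape]
A point $x$ is an $\alpha$-FOSP if $\|\nabla F(x)\|\le\alpha$. It is an $\alpha$-SOSP if also $\nabla^2F(x)\succeq-\gamma\Id$. In the \emph{escape problem} we are given a public point $x$ with $\lambda_{\min}(\nabla^2F(x))\le-\gamma$, and must output a unit vector $v$ with $v^\top\nabla^2F(x)v\le-\gamma/8$.
\end{definition}

\noindent{\bf Distributed Learning.} In each round the server sends a message to every client, and every client replies. A reply is any measurable function of the client's records, its private coins and the messages it has received. There is no limit on computation or message length. The coins of different parties are independent, and there is no other channel. The \emph{transcript} $\Pi$ consists of the server's coins and all messages, and the output is a function of $\Pi$. A protocol \emph{solves} a problem if it succeeds with probability at least $2/3$ on every admissible instance.

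\medskip
\noindent{\bf Differential Privacy.} We use inter-client record-level privacy~\cite{lr,tao}, stated for the view of the server.

\begin{definition}[ICRL-DP]
A protocol is $(\epsilon,\delta)$-ICRL-DP if, whenever two inputs differ in one record of one client, their transcripts satisfy $\mathbb P[\Pi\in E]\le e^\epsilon\,\mathbb P[\Pi'\in E]+\delta$ for all events $E$.
\end{definition}

\section{Our Lower Bound Framework}\label{sec-framework}

\subsection{The Planted Null Vector Problem}

Fix $\theta\in(0,1/100]$ and let $N=\lceil(1+\theta)d/2\rceil$. Draw $u$ uniformly from the unit sphere of $\R^d$. Given $u$, draw $X,Y\in\R^{N\times d}$ with independent rows from $\mathcal N(0,\Id-uu^\top)$. Alice receives $X$ and Bob receives $Y$. Each matrix has a null space of dimension about $d/2$, and the two null spaces meet in the line through $u$.

The parties may use public and private coins, and the transcript $\Pi$ includes the public ones. A protocol has \emph{cost at most $B$} if $I(X,Y;\Pi)<\infty$ and
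\[
I(X;\Pi\mid u)\le B,\qquad I(Y;\Pi\mid u)\le B .
\]
In particular, a protocol that sends at most $B$ bits has cost at most $B$.

\subsection{Our Approach: Tracking What Each Party Has Learned}

We follow three quantities. The first is $I(u;\Pi)$, the knowledge of an outside observer. The other two are $I(u;\Pi\mid X)$ and $I(u;\Pi\mid Y)$, which measure what each party has learned from the other. We show that each party's quantity is at least about half of the observer's, and that the two together are at most the observer's. A party learns nothing from its own message. These three facts leave very little room for growth.

The first fact is the main step. It rests on the observation that fewer than $d$ planted rows are nearly Gaussian once $u$ is averaged out.

\begin{lemma}[Planted Rows Are Nearly Gaussian]\label{le-rows}
Given $u$, let $x_1,x_2,\dots$ be i.i.d.\ $\mathcal N(0,\Id-uu^\top)$. Let $s\ge0$ and $p\ge1$ be integers, let $w=d-s-p$, and suppose $1\le\tau\le w/2-1$. Given $x_1,\dots,x_s$, the next $p$ rows have a density $L$ with respect to the standard Gaussian measure $\mathcal G$ on $\R^{p\times d}$, and
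\[
\log\E_{\mathcal G}L^{1+\tau}\le\tau(1+\tau)\log(d/w).
\]
\end{lemma}

We reveal the rows of $X$ one at a time. At each step we draw almost as many posterior copies of the next row as there are remaining dimensions. By Lemma~\ref{le-rows}, the information carried by these copies nearly adds up. One copy can therefore use up only its proportional share of the information about $u$.

\begin{lemma}[Information Retention]\label{le-retain}
Let $\theta^{-2}\le B\le(\theta d/4)^2$. Let $\Pi$ be any random variable with $I(u,X;\Pi)<\infty$ and $I(X;\Pi\mid u)\le B$. Then
\[
I(u;\Pi\mid X)\ \ge\ \Big(\frac12-4\theta\Big)I(u;\Pi)-3\sqrt B\log\frac1\theta .
\]
\end{lemma}

\begin{lemma}[Sharing of Information]\label{le-share}
For every prefix $\Pi$ of a protocol of finite cost,
\[
I(u;\Pi\mid X)+I(u;\Pi\mid Y)\le I(u;\Pi).
\]
A message of Alice leaves $I(u;\Pi\mid X)$ unchanged, and a message of Bob leaves $I(u;\Pi\mid Y)$ unchanged.
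\end{lemma}

The three lemmas are proved in Appendix~\ref{app-framework}.

\subsection{Main Result for the Framework}

\begin{theorem}[Rounds versus Information]\label{th-null}
Suppose that a protocol with $T$ messages has cost at most $B$, where $B\ge\theta^{-2}$. Suppose that it outputs a unit vector $\hat u$ with $|\langle\hat u,u\rangle|\ge1/2$ with probability at least $1/2$. Then
\[
\sqrt B\ \ge\ \frac{\theta d}{20\log(1/\theta)}\,e^{-18\theta T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app-null}. On $u^\perp$, the matrix $X^\top X+Y^\top Y$ has condition number of order $\theta^{-2}$. Chebyshev iteration therefore finds $u$ with $O(\theta^{-1}\log d)$ messages of one vector each. For fixed $\theta$ and large $d$, Theorem~\ref{th-null} says that arbitrary messages of total length $d^{1.99}$ save at most an absolute constant factor.

\section{Lower Bounds for Private Distributed Learning}\label{sec-lower}

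Throughout this section we assume, for a sufficiently large absolute constant $\kappa_0$, that
\begin{equation}\label{eq-regime}
m\ge2,\qquad \kappa\ge\kappa_0,\qquad U\ge\kappa_0\sqrt{\alpha^3/\rho},\qquad d\ge\kappa^2 .
\end{equation}
For fixed $G,M,\rho,U$, the two middle conditions say only that $\alpha$ is small enough.

\subsection{From Privacy to Information}

Approximate DP does not bound information in general, because a value shared by many records can be released exactly. We therefore give each record its own Gaussian noise.

\begin{lemma}[Information in a Private Transcript]\label{le-private}
Let $\vartheta$ be a standard Gaussian vector on a fixed subspace of $\R^D$, where $D\le d^2-2$. Suppose that the clients in some set hold the records $\phi(\vartheta+W_{ji})$, where $\phi$ is a fixed map and the $W_{ji}$ are independent standard Gaussian vectors in $\R^D$. Suppose that the other datasets are independent of each other and of these variables. If the protocol is $(\epsilon,\delta)$-ICRL-DP with $\delta\le(\epsilon/d)^3$, then $I(\vartheta;\Pi)\le8S^2$.
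\end{lemma}

\subsection{The Hard Instance}

For $y\in\R^d$ and a symmetric matrix $A$, define
\[
\sigma(y)=\sqrt{1+\|y\|^2},\qquad q_A(y)=\frac{y^\top Ay}{2\sigma(y)},\qquad h(y)=\sigma(y)+\frac3{\sigma(y)} .
\]
If $\|A\|\le1$, the first three derivatives of these functions are bounded in operator norm by an absolute constant $C_0\ge10$ (Appendix~\ref{app-instance}). Set
\begin{equation}\label{eq-param}
a=\frac M{4C_0},\qquad \ell=\frac M\rho,\qquad r_0=\frac{2C_0\gamma}\rho,\qquad \theta^2=\frac{2\cdot10^5\,C_0}\kappa .
\end{equation}
A record is a symmetric matrix $A$ with $\|A\|\le1$, and its loss is
\begin{equation}\label{eq-loss}
f(x;A)=a\ell^2\,q_A(x/\ell)+\gamma r_0^2\,h(x/r_0).
\end{equation}
The second term curves downward at the origin in every direction. On average, the first term will outweigh it in all directions except those close to $\pm u$.

Draw $(u,X,Y)$ as in Section~\ref{sec-framework}, and split the clients into groups of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. A record of the first group is $\phi(X+W)$ and a record of the second is $\phi(Y+W)$. Here $W$ is a fresh standard Gaussian matrix and
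\[
\phi(Z)=\frac{Z^\top Z-N\Id}{25d}\,\mathbf 1\{\|Z\|\le5\sqrt d\}.
\]

\begin{lemma}[Solutions Reveal the Null Vector]\label{le-instance}
With probability at least $0.9$ over $(u,X,Y)$, the instance is admissible and $\lambda_{\min}(\nabla^2F(0))\le-\gamma$. On the same event, $|\langle x,u\rangle|\ge\|x\|/2>0$ holds for every $\alpha$-SOSP $x$, and for every unit vector $x$ with $x^\top\nabla^2F(0)x\le0$.
\end{lemma}

\subsection{Main Lower Bound}

\begin{theorem}[Private Lower Bound]\label{th-lower}
Assume~\eqref{eq-regime} and $\delta\le(\epsilon/d)^3$. Consider any $(\epsilon,\delta)$-ICRL-DP protocol with $R$ rounds.
\begin{enumerate}
\item[(i)] If it finds an $\alpha$-FOSP, then $S\ge\sqrt d/13$.
\item[(ii)] If it finds an $\alpha$-SOSP, or solves the escape problem, then
\[
S+\sqrt\kappa\ \ge\ \frac d\kappa\exp\Big(-\frac{CR}{\sqrt\kappa}\Big).
\]
\end{enumerate}
\end{theorem}

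Part (i) is the usual mean estimation bound (compare~\cite{lgr}), which we include for completeness. Part (ii) is new. Its proof uses privacy only through Lemma~\ref{le-private}, so it has a non-private counterpart.

\begin{corollary}[Communication Lower Bound]\label{co-bits}
Assume~\eqref{eq-regime}, and let every client know its local risk $F_j$ exactly. If a protocol finds an $\alpha$-SOSP in $R$ rounds and the clients send at most $B$ bits in total, then $\sqrt B+\sqrt\kappa\ge(d/\kappa)\exp(-CR/\sqrt\kappa)$.
\end{corollary}

All proofs for this section are in Appendix~\ref{app-lower}.

\begin{remark}[On Compression and Local Steps]
Fix $\kappa$ and $\nu\in(0,1)$. If $B\le d^{2-\nu}$ and $d$ is large, Corollary~\ref{co-bits} gives $R\ge c\nu\sqrt\kappa\log d$. This covers gradient compression, low-rank Hessian sketches, local Newton steps and any amount of local training.
\end{remark}

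\section{Matching Upper Bounds}\label{sec-upper}

\subsection{Escaping a Saddle Point: \texttt{Block-Escape}}

Algorithm~\ref{algo-escape} runs a Chebyshev recursion on $k$ vectors at once. It starts from zero, so its only seed is the privacy noise. The initial correlation with an escape direction is about $\sqrt{k/d}$, and the privacy cost is proportional to $\sqrt{dk}$. The block size thus interpolates between power iteration ($k=1$) and sharing the whole Hessian ($k=d$).

\begin{algorithm}[t]
\caption{\texttt{Block-Escape}}\label{algo-escape}
\KwIn{Point $x$, number of rounds $R$, failure probability $\omega$, a batch of $b$ records at each client}
$k\gets\lceil d\,e^{-R/(4\sqrt\kappa)}\rceil$, \ $\mathcal R\gets10\sqrt{\kappa Rd\log(R/\omega)}$, \ $Q_{-1},Q_0\gets0\in\R^{d\times k}$\;
Client $j$ lets $\hat H_j$ be the average of $\nabla^2f(x;z)$ over its batch\;
\For{$t\gets1,\dots,R$}{
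  Client $j$ receives $Q_{t-1}$ and sends $V_{j,t}=\hat H_jQ_{t-1}+M\sqrt m\,\Xi_{j,t}$, where $\Xi_{j,t}$ has i.i.d.\ $\mathcal N(0,1)$ entries\;
  $Q_t\gets\big(2-\frac1{2\kappa}\big)Q_{t-1}-Q_{t-2}-\frac1{Mm}\sum_jV_{j,t}$\;
  \If{$\|Q_t\|>\mathcal R$}{\Return a top left singular vector of $Q_t$\;}
}
\Return \textsf{none}\;
\end{algorithm}

\begin{theorem}[Guarantee of \texttt{Block-Escape}]\label{th-escape}
Let Assumption~\ref{as-loss} hold, let $x$ be independent of the batches, and let $\omega\le1/10$. Suppose that $R\ge C\sqrt\kappa\log(\kappa/\omega)$, that $mb\ge C\kappa^2\log(d/\omega)$, and that
\begin{equation}\label{eq-budget}
\sqrt m\,b\epsilon\ \ge\ 50R\sqrt{\kappa\log(R/\omega)\log(1/\delta)}\,\Big(\sqrt d+d\,e^{-R/(8\sqrt\kappa)}\Big).
\end{equation}
Then Algorithm~\ref{algo-escape} is $(\epsilon,\delta)$-ICRL-DP. With probability at least $1-3\omega$, any vector $v$ that it returns satisfies $v^\top\nabla^2F(x)v\le-\gamma/8$, and it returns \textsf{none} only if $\lambda_{\min}(\nabla^2F(x))>-\gamma$.
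\end{theorem}

\begin{corollary}[Round Complexity of Private Escape]\label{co-escape}
Assume~\eqref{eq-regime} and $\delta\le(\epsilon/d)^3$, and put $\Lambda=\kappa\log(d/\delta)$. If $\Lambda^2\sqrt d\le S\le d/\Lambda^2$, then the least number of rounds in which an $(\epsilon,\delta)$-ICRL-DP protocol solves the escape problem is
\[
\Theta\Big(\sqrt\kappa\,\log\frac dS\Big),
\]
where the implied constants are absolute.
\end{corollary}

\subsection{Finding an SOSP}

We combine \texttt{Block-Escape} with private gradient descent in the standard way, using fresh records in each step.

\begin{theorem}[Private SOSP with Few Rounds]\label{th-sosp}
Let Assumptions~\ref{as-loss} and~\ref{as-gap} hold. Put $K=1+\lceil3200MU/\alpha^2\rceil$, and let $R_{\rm e}\ge C\sqrt\kappa\log(\kappa K)$ be an integer. Suppose that $n\ge K$, that $mn\ge\tilde\Omega(KG^2/\alpha^2)$, and that
\[
S\ \ge\ \tilde\Omega\Big(\frac{KG\sqrt d}\alpha+KR_{\rm e}\sqrt\kappa\,\big(\sqrt d+d\,e^{-R_{\rm e}/(8\sqrt\kappa)}\big)\Big).
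\]
Then some $(\epsilon,\delta)$-ICRL-DP protocol finds an $\alpha$-SOSP in at most $K+R_{\rm e}\big(1+3200U\sqrt{\rho/\alpha^3}\big)$ rounds. For an $\alpha$-FOSP, $K$ rounds and the first term in the bound on $S$ suffice.
\end{theorem}

\begin{corollary}[SOSP Is Harder Than FOSP]\label{co-sep}
Fix $G,M,\rho,U$ and a sufficiently small $\alpha$. There are constants $c,C,R_0>0$, depending only on these parameters, for which the following holds. Let $m\ge2$, let $n,d,R\ge R_0$, and let $\delta\le(\epsilon/d)^3$. For $(\epsilon,\delta)$-ICRL-DP protocols with $R$ rounds:
\begin{enumerate}
\item[(i)] To find an $\alpha$-FOSP, $S=\Omega(\sqrt d)$ is necessary and $S=\tilde O(\sqrt d)$ is sufficient.
\item[(ii)] To find an $\alpha$-SOSP, $S=\Omega(\sqrt d+d\,e^{-CR})$ is necessary and $S=\tilde O(\sqrt d+d\,e^{-cR})$ is sufficient.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app-upper}.

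\begin{remark}[On Heterogeneity]
The separation holds already for two clients, and there it depends on their having different distributions. If they share one distribution, either client can run the protocol of Theorem~\ref{th-sosp} internally and send the result. This takes one round and $S=\tilde O(\sqrt d)$.
\end{remark}

\section{Limitation Discussion}

Our bounds are sharp for one saddle point. For a full optimization they determine the dependence on $d$, but not the dependence on $\alpha$. When $S=d^{3/4}$, for example, and $d$ is large, the number of rounds lies between $\Omega(\alpha^{-1/4}\log d)$ and $O(\alpha^{-2}+\alpha^{-7/4}\log d)$. We have not optimized the powers of $\alpha$ in Theorem~\ref{th-sosp}.

The lower bound concerns protocols that produce an SOSP or an escape direction. It does not cover a test that only reports whether a point is a saddle. It also does not cover a trusted server or secure aggregation, so it does not settle the optimal single-machine rate asked about in~\cite{tao}. Finally, Assumption~\ref{as-gap} bounds the initial gap, as in~\cite{jin,liutalwar}, whereas~\cite{tao} bounds the whole range of $F$. Our hard objective grows linearly at infinity.

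\section{Conclusion}

Without a trusted server, second-order convergence costs either a factor of $\log d$ in rounds or a polynomial factor in data. For one saddle point, block Chebyshev iteration attains the optimal number of rounds among all protocols. Two questions remain. The first is whether the costs of successive saddle points add up, which would give $\alpha^{-7/4}\log d$ rounds. The second is whether detecting a saddle takes as many rounds as escaping it.

\newpage
\appendix

\section{Useful Facts for Analysis}

\subsection{Information Tools}

We use the chain rule and data processing freely. We also use the Donsker--Varadhan inequality $\E_P\psi\le\KL(P\|Q)+\log\E_Qe^\psi$. For a product measure $Q=\prod_iQ_i$ we use superadditivity, $\KL(P\|Q)\ge\sum_i\KL(P_i\|Q_i)$, where the $P_i$ are the marginals of $P$.

Protocols have the standard \emph{rectangle property}. If the parties' inputs are independent, they remain independent given any prefix of the transcript. Moreover, for any input distribution, a message depends on the other inputs and on any hidden parameter only through the sender's input and the earlier transcript.

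\begin{lemma}[Fano's inequality on the sphere]\label{le-fano}
Let $d\ge100$, let $u$ be uniform on the unit sphere, and let the unit vector $\hat u$ be a function of $\Pi$. If $|\langle\hat u,u\rangle|\ge1/2$ with probability at least $1/2$, then $I(u;\Pi)\ge d/20$.
\end{lemma}

\begin{proof}
If $u$ and $\Pi$ were independent, the event would have probability at most $2e^{-d/8}$. Data processing applied to its indicator gives $I(u;\Pi)\ge\frac12(d/8-\log2)-\log2\ge d/20$.
\end{proof}

\subsection{Probability Tools}

\begin{lemma}[\cite{gross}]\label{le-lsi}
For a standard Gaussian vector $\vartheta$ and a smooth positive integrable function $p=p(\vartheta)$, we have $\E[p\log p]-\E p\log\E p\le\frac12\E[p\,\|\nabla\log p\|^2]$.
\end{lemma}

\begin{lemma}[\cite{ds}]\label{le-sing}
Let $W$ be a $k_1\times k_2$ standard Gaussian matrix with $k_1\ge k_2$. Each of the events $\|W\|>\sqrt{k_1}+\sqrt{k_2}+t$ and $s_{\min}(W)<\sqrt{k_1}-\sqrt{k_2}-t$ has probability at most $e^{-t^2/2}$.
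\end{lemma}

\begin{lemma}[\cite{tropp}]\label{le-hoeff}
Consider $k$ independent symmetric $d\times d$ matrices, or vectors in $\R^d$, each of norm at most $1$. For $\omega\le1/10$, their average is within $C\sqrt{\log(d/\omega)/k}$ of its expectation with probability at least $1-\omega$.
\end{lemma}

\subsection{Privacy Preliminaries}

\begin{lemma}[\cite{bs}]\label{le-zcdp}
Answer $R$ adaptive queries of Euclidean sensitivity at most $\Delta$ with Gaussian noise of variance $\varsigma^2$ in each coordinate, and put $\varrho=R\Delta^2/(2\varsigma^2)$. The result is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP. In particular, for $\epsilon\le1$ and $\delta\le1/3$ it is $(\epsilon,\delta)$-DP if $\varrho\le\epsilon^2/(9\log(1/\delta))$.
\end{lemma}

\section{Omitted Proofs in Section~\ref{sec-framework}}\label{app-framework}

\subsection{Proof of Lemma~\ref{le-rows}}

\begin{proof}
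Condition on the first $j$ rows, where $s\le j<s+p$. The orthogonal complement $E$ of their span has dimension $k=d-j$ almost surely. The joint law of $u$ and the rows is rotation invariant, so $u$ is conditionally uniform on the unit sphere of $E$.

It follows that $x_{j+1}$ has independent components in $E^\perp$ and in $E$. The first is standard Gaussian. The second is rotation invariant in $E$, and its length has law $\chi_{k-1}$. For a standard Gaussian vector this length would have law $\chi_k$. The ratio of the two densities at $r$ is proportional to $1/r$. Hence
\[
L=\prod_{k=w+1}^{d-s}\frac{r_k^{-1}}{\E\chi_k^{-1}},
\]
where $r_k$ is the distance from row $d-k+1$ to the span of the earlier rows. Under $\mathcal G$ the $r_k$ are independent, with $r_k\sim\chi_k$.

Let
\[
\varphi_k(z)=\log\E\chi_k^{-z}=-\frac z2\log2+\log\Gamma\Big(\frac{k-z}2\Big)-\log\Gamma\Big(\frac k2\Big).
\]
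For $0\le z\le1+\tau\le k/2$ we have $(k-z)/2\ge k/4\ge1$. Since $(\log\Gamma)''(y)\le1/y+1/y^2\le2/y$ for $y\ge1$, it follows that $\varphi_k''(z)\le2/k$. We have $\varphi_k(0)=0$, so the error formula for linear interpolation at $0$ and $1$ gives
\[
\varphi_k(1+\tau)-(1+\tau)\varphi_k(1)\le\frac{\tau(1+\tau)}k .
\]
The sum of the left sides over $k$ is $\log\E_{\mathcal G}L^{1+\tau}$, and $\sum_{k=w+1}^d1/k\le\log(d/w)$.
\end{proof}

\subsection{Proof of Lemma~\ref{le-retain}}

\begin{proof}
Put $\tau=\sqrt B$, $w=\lceil\theta d\rceil$, and $p_s=d-w-s$ for $0\le s<N$. The bounds on $B$ give $1/\theta\le\tau\le w/2-1$ and $\theta d\ge400$. Hence $N\le(1+2\theta)d/2$ and $w\le2\theta d$. In particular $p_s\ge2$, and
\begin{equation}\label{eq-ratio}
\frac N{d-w}\le\frac12+3\theta,\qquad \sum_{s<N}\frac1{p_s}\le\log\frac{d-w}{d-w-N}\le1 .
\end{equation}
Write $x_1,\dots,x_N$ for the rows of $X$, and define
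\[
g_s=I(u;\Pi\mid x_{\le s}),\qquad c_s=I(x_{s+1};\Pi\mid u,x_{\le s}),\qquad i_s=I(x_{s+1};\Pi\mid x_{\le s}).
\]
All of these are finite. The chain rule gives
\begin{equation}\label{eq-chain}
g_s+c_s=i_s+g_{s+1},\qquad \sum_{s<N}c_s=I(X;\Pi\mid u)\le B .
\end{equation}

\textbf{One row.} Fix $s$ and write $p=p_s$. Given $(u,x_{\le s},\Pi)$, let $Z$ consist of $p$ independent draws from the conditional law of $x_{s+1}$. Let $P$ be the law of $Z$ given $(x_{\le s},\Pi)$. Let $Q=L\,\mathcal G$ be the law of $p$ fresh planted rows given $x_{\le s}$, as in Lemma~\ref{le-rows}.

Both $P$ and $Q$ are marginals of joint laws of $(u,Z)$ under which the $p$ rows are i.i.d.\ given $u$. Data processing and the chain rule therefore give
\begin{equation}\label{eq-up}
\E\,\KL(P\|Q)\le g_s+p\,c_s .
\end{equation}
Under $P$, each row has the law of $x_{s+1}$ given $(x_{\le s},\Pi)$. The expected divergence of this law from $\mathcal N(0,\Id)$ equals $i_s$ plus the expected divergence of the law of $x_{s+1}$ given $x_{\le s}$. It is thus at least $i_s$, and superadditivity gives
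\begin{equation}\label{eq-down}
p\,i_s\le\E\,\KL(P\|\mathcal G).
\end{equation}
We compare the two divergences by applying Donsker--Varadhan to $\tau\log L$. Since $\E_QL^\tau=\E_{\mathcal G}L^{1+\tau}$, Lemma~\ref{le-rows} yields
\begin{equation}\label{eq-compare}
\KL(P\|\mathcal G)=\KL(P\|Q)+\E_P\log L\le\Big(1+\frac1\tau\Big)\KL(P\|Q)+(1+\tau)\log\frac1\theta .
\end{equation}
Together, \eqref{eq-up}--\eqref{eq-compare} give $p\,i_s\le(1+1/\tau)(g_s+p\,c_s)+(1+\tau)\log(1/\theta)$. When we substitute this in~\eqref{eq-chain}, the term $c_s$ cancels except for a fraction $1/\tau$:
\[
g_{s+1}\ \ge\ \Big(1-\frac{1+1/\tau}{p_s}\Big)g_s-\frac{c_s}\tau-\frac{(1+\tau)\log(1/\theta)}{p_s}.
\]

\textbf{All rows.} The factors multiplying $g_s$ lie in $[0,1]$. By~\eqref{eq-ratio}, their product is at least
\[
\prod_{s<N}\Big(1-\frac1{p_s}\Big)-\sum_{s<N}\frac1{\tau p_s}\ \ge\ 1-\frac N{d-w}-\frac1\tau\ \ge\ \frac12-4\theta .
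\]
The subtracted terms sum to at most $B/\tau+(1+\tau)\log(1/\theta)\le3\sqrt B\log(1/\theta)$. Since $g_0=I(u;\Pi)$ and $g_N=I(u;\Pi\mid X)$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{le-share}}

\begin{proof}
Suppose that Alice sends the message $\mathsf m$ after the prefix $\Pi'$. Then $\mathsf m$ is independent of $(u,Y)$ given $(X,\Pi')$. This shows that $I(u;\Pi'\mid X)$ does not change, and also that $I(X,Y;\mathsf m\mid\Pi')=I(X;\mathsf m\mid\Pi')$. The same holds for Bob. Summing over the messages gives
\[
I(X,Y;\Pi)\le I(X;\Pi)+I(Y;\Pi).
\]
The transcript depends on $u$ only through $(X,Y)$, and $X,Y$ are independent given $u$. Hence
\[
I(X,Y;\Pi)=I(u;\Pi)+I(X,Y;\Pi\mid u)\ge I(u;\Pi)+I(X;\Pi\mid u)+I(Y;\Pi\mid u).
\]
Finally, $I(u;\Pi\mid X)=I(u;\Pi)+I(X;\Pi\mid u)-I(X;\Pi)$, and likewise for $Y$. Adding these two identities and using the two displays proves the inequality.
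\end{proof}

\subsection{Proof of Theorem~\ref{th-null}}\label{app-null}

\begin{proof}
If $\sqrt B>\theta d/4$ there is nothing to prove. Otherwise $d\ge4\theta^{-2}\ge100$, and Lemma~\ref{le-retain} applies to every prefix of the transcript, for both $X$ and $Y$. Let $\Pi_t$ be the prefix with $t$ messages, and put
\[
I_t=I(u;\Pi_t),\quad a_t=I(u;\Pi_t\mid X),\quad b_t=I(u;\Pi_t\mid Y),\quad \mu_t=\max\{a_t,b_t\}.
\]
Let $\beta=\frac12-4\theta$ and $\Delta=3\sqrt B\log(1/\theta)$. Note that $1/\beta\le2.2$ and $1/\beta-1\le1+18\theta$.

Suppose that Alice sends message $t$. By Lemmas~\ref{le-share} and~\ref{le-retain}, we have $a_t=a_{t-1}$ and
\[
b_t\le I_t-a_t\le\frac{a_t+\Delta}\beta-a_t\le(1+18\theta)a_{t-1}+2.2\Delta .
\]
The case of Bob is symmetric. So $\mu_t\le(1+18\theta)\mu_{t-1}+2.2\Delta$, with $\mu_0=0$. It follows that
\[
\mu_T+\Delta\le\mu_T+\frac{2.2\Delta}{18\theta}\le\frac{2.2\Delta}{18\theta}\,e^{18\theta T}.
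\]
One more application of Lemma~\ref{le-retain} gives
\[
I_T\le2.2(\mu_T+\Delta)\le\frac{\sqrt B\log(1/\theta)}\theta\,e^{18\theta T}.
\]
By Lemma~\ref{le-fano}, $I_T\ge d/20$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec-lower}}\label{app-lower}

\subsection{Proof of Lemma~\ref{le-private}}

\begin{proof}
Let $p_\vartheta$ be the density of the law of $\Pi$ at the parameter $\vartheta$ with respect to its law at $0$. It is the conditional expectation, given $\Pi$, of the Gaussian likelihood ratio of the vectors $\vartheta+W_{ji}$. It is therefore smooth and positive in $\vartheta$, and
\[
\nabla_\vartheta\log p_\vartheta(\Pi)=\sum_jg_j(\Pi),\qquad g_j(\Pi)=\E_\vartheta\Big[\sum_{i=1}^nW_{ji}\Bigm|\Pi\Big],
\]
where $j$ ranges over the given set of clients. Apply Lemma~\ref{le-lsi} on the subspace for each value of $\Pi$, and integrate. This gives $I(\vartheta;\Pi)\le\frac12\E\|\sum_jg_j\|^2$.

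Fix $\vartheta$. The clients' inputs are independent, and they remain so given $\Pi$. Hence $\E\langle g_j,g_{j'}\rangle=\E\langle\sum_iW_{ji},\sum_iW_{j'i}\rangle=0$ for $j\ne j'$. It suffices to show that $V=(\E\|g_j\|^2)^{1/2}$ is at most $4n\epsilon$.

We have $V^2=\sum_i\E\langle g_j(\Pi),W_{ji}\rangle$. Fix $i$ and write $W=W_{ji}$. Let $P$ be the law of $(W,\Pi)$ and let $Q$ be the product of its marginals. The law $Q$ arises by running the protocol with record $i$ resampled. By privacy, the measures $P_1=(P-e^\epsilon Q)_+\le P$ and $P_2=(Q-e^\epsilon P)_+\le Q$ have mass at most $\delta$. Moreover,
\[
|P-Q|\le(e^\epsilon-1)Q+P_1+P_2 .
\]
Under $Q$, the variable $\langle g_j,W\rangle$ has mean zero and second moment $V^2$. For $l=1,2$, H\"older's inequality and $\E\|W\|^6\le(D+2)^3\le d^6$ give
\[
\int\|g_j\|\,\|W\|\,\mathrm dP_l\le V\cdot d\cdot\delta^{1/3}\le\epsilon V .
\]
So $\E_P\langle g_j,W\rangle\le(e^\epsilon-1)V+2\epsilon V\le4\epsilon V$. Summing over $i$ gives $V^2\le4n\epsilon V$, and $V$ is finite.
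\end{proof}

\subsection{Proof of Lemma~\ref{le-instance}}\label{app-instance}

\begin{proof}
\textbf{Regularity.} Along any line with unit speed, $\sigma$ has the form $\sqrt{c^2+t^2}$ with $c\ge1$. For $k\le3$, the $k$-th directional derivatives of $\sigma$ and $1/\sigma$ are thus at most $C\sigma^{1-k}$ and $C\sigma^{-1-k}$ in absolute value. Those of $y^\top Ay$ are at most $2\sigma^{2-k}$. The Leibniz rule and polarization now give the constant $C_0$.

The first three derivatives of the first term of~\eqref{eq-loss} are bounded by $M^2/(4\rho)$, $M/4$ and $\rho/4$. Those of the second term are bounded by $2C_0^2\alpha$, $C_0\gamma$ and $\rho/2$. Since $G\ge M^2/(2\rho)=\kappa^2\alpha/2$ and $\kappa\ge\kappa_0$, Assumption~\ref{as-loss} holds. Note that $\|\phi(Z)\|\le1$ for every $Z$, and that $\theta\le1/100$ when $\kappa_0$ is large.

\textbf{The good event.} On $u^\perp$, the matrix obtained by stacking $X$ and $Y$ is a $2N\times(d-1)$ standard Gaussian matrix, and $\sqrt{2N}-\sqrt d\ge0.4\theta\sqrt d$. By Lemma~\ref{le-sing} and $d\ge\kappa^2$, with probability at least $0.9$ its least singular value is at least $0.3\theta\sqrt d$ and $\|X\|,\|Y\|\le2\sqrt d$. Assume this from now on.

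The truncation in $\phi$ then requires $\|W\|>3\sqrt d$, which has probability at most $e^{-d/2}$. Without truncation, a record of the first group has mean $X^\top X/(25d)$. Since~\eqref{eq-loss} is affine in $A$, we have $F(x)=a\ell^2q_{H+E}(x/\ell)+\gamma r_0^2h(x/r_0)$, where
\[
H=\frac{\lfloor m/2\rfloor X^\top X+\lceil m/2\rceil Y^\top Y}{25dm},\qquad \|E\|\le Ce^{-d/4}\le\kappa^{-2}.
\]
The bound on $E$ follows from Cauchy--Schwarz. Each group contains at least a third of the clients, so
\begin{equation}\label{eq-H}
Hu=0,\qquad H\succeq\frac{\theta^2}{1000}(\Id-uu^\top).
\end{equation}
From~\eqref{eq-param} we also have $a\ell\|E\|\le\alpha$, $a\|E\|\le\gamma/2$ and $\gamma r_0\ge20\alpha$.

It follows that $F(x)\ge(\gamma r_0-\alpha)\|x\|\ge0$, while $F(0)=4\gamma r_0^2=16C_0^2\sqrt{\alpha^3/\rho}\le U$. So the instance is admissible. Also $\nabla^2F(0)=a(H+E)-2\gamma\Id$, and hence $u^\top\nabla^2F(0)u\le-3\gamma/2$.

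\textbf{Stationary points.} Let $x$ be an $\alpha$-SOSP and let $r=\|x\|$. The Hessian is $\rho$-Lipschitz, so $-\gamma\le-3\gamma/2+\rho r$. Thus $r\ge\gamma/(2\rho)>0$, or equivalently $\alpha\le2\gamma r$.

Next we examine the radial derivative. We have
\[
\langle\nabla q_A(y),y\rangle=y^\top Ay\,\Big(\frac1\sigma-\frac{\|y\|^2}{2\sigma^3}\Big),
\]
and the last factor lies between $1/(2\sigma)$ and $1/\sigma$. The radial derivative of $h$ at radius $t$ is
\[
h'(t)=\frac t{\sqrt{1+t^2}}\Big(1-\frac3{1+t^2}\Big).
\]
It is at least $-2t$ for all $t\ge0$, and at least $1/2$ for $t\ge3$. The contribution of $E$ to $\langle\nabla F(x),x\rangle$ is at most $a\ell\|E\|r\le\alpha r$ in absolute value. Therefore $\langle\nabla F(x),x\rangle\le\alpha r$ implies
\begin{equation}\label{eq-radial}
\frac{a\,x^\top Hx}{2\sigma(x/\ell)}+\gamma r_0\,r\,h'(r/r_0)\le2\alpha r .
\end{equation}
If $r\ge3r_0$, the left side is at least $10\alpha r$, which is impossible. So $r<3r_0\le\ell$ and $\sigma(x/\ell)\le2$. Now~\eqref{eq-radial} gives $\frac a4x^\top Hx\le2\alpha r+2\gamma r^2\le6\gamma r^2$, that is,
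\begin{equation}\label{eq-small}
x^\top Hx\le\frac{24\gamma}a\|x\|^2=\frac{96C_0}\kappa\|x\|^2 .
\end{equation}
A unit vector with $x^\top\nabla^2F(0)x\le0$ has $a\,x^\top Hx\le3\gamma$, so it also satisfies~\eqref{eq-small}. By~\eqref{eq-H} and the choice of $\theta$, inequality~\eqref{eq-small} implies $\|x\|^2-\langle x,u\rangle^2\le0.48\|x\|^2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th-lower} and Corollary~\ref{co-bits}}

\begin{proof}[Proof of Theorem~\ref{th-lower}]
\textbf{Part (i).} Draw $\vartheta\sim\mathcal N(0,\Id)$ and let $u=\vartheta/\|\vartheta\|$. Every record is $z=(\vartheta+W)/\|\vartheta+W\|$, and the loss is
\[
f(x;z)=\gamma r_0^2\,\sigma(x/r_0)-\tfrac12\gamma r_0\langle z,x\rangle .
\]
The estimates of Appendix~\ref{app-instance} show that this instance is admissible.

By symmetry, $\E[z\mid\vartheta]=\lambda u$ for a scalar $\lambda$. With probability at least $0.9$ we have $\|\vartheta\|\ge0.9\sqrt d$. In that case, with probability $1-e^{-cd}$ the vector $\vartheta+W$ has a component at least $0.85\sqrt d$ along $u$ and an orthogonal component of length at most $1.05\sqrt d$. As $d$ is large, this gives $\lambda\ge1/2$.

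At an $\alpha$-FOSP $x=r_0y$ we have $\|y/\sigma(y)-\lambda u/2\|\le1/20$, and so $\langle x,u\rangle\ge\|x\|/2>0$. This happens with overall probability at least $0.9\cdot\frac23\ge\frac12$. Lemmas~\ref{le-fano} and~\ref{le-private} give $d/20\le I(\vartheta;\Pi)\le8S^2$.

\textbf{Part (ii).} Run the protocol on the hard instance. Alice simulates the first group of clients and Bob the second, each drawing the matrices $W$ with private coins. The server's coins are public, so both parties can compute its messages. This gives a two-party protocol with $T=2R$ messages. By Lemma~\ref{le-instance}, its normalized output has correlation at least $1/2$ with $\pm u$ with probability at least $0.6$.

The transcript depends on $(X,Y)$ through finitely many uses of a Gaussian channel, so $I(X,Y;\Pi)<\infty$. Given $(u,Y)$, the matrix $X$ is standard Gaussian on a subspace of $\R^{Nd}$. Since $X$ and $Y$ are independent given $u$, Lemma~\ref{le-private} yields
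\[
I(X;\Pi\mid u)\le I(X;\Pi\mid u,Y)\le8S^2 .
\]
The same holds for $Y$. Theorem~\ref{th-null} with $B=\max\{8S^2,\theta^{-2}\}$ now gives
\[
3(S+\sqrt\kappa)\ge\sqrt B\ge\frac{\theta d}{20\log(1/\theta)}\,e^{-36\theta R}.
\]
By~\eqref{eq-param}, $\theta$ is a constant multiple of $\kappa^{-1/2}$. So $\theta/(60\log(1/\theta))\ge1/\kappa$ for $\kappa\ge\kappa_0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co-bits}]
Each local risk is a function of $X$ or of $Y$, so the same simulation applies. The resulting protocol has cost at most $B$. Apply Theorem~\ref{th-null} with $\max\{B,\theta^{-2}\}$ and conclude as above.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec-upper}}\label{app-upper}

\subsection{Proof of Theorem~\ref{th-escape}}

\begin{proof}
\textbf{Privacy.} Every matrix sent to a client has $\|Q_{t-1}\|\le\mathcal R$, which the client can check. Changing one record changes $\hat H_jQ_{t-1}$ by at most $2M\mathcal R\sqrt k/b$ in Frobenius norm. The noise has variance $M^2m$, so Lemma~\ref{le-zcdp} applies with
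\[
\varrho=\frac{2R\mathcal R^2k}{mb^2}=\frac{200\kappa R^2dk\log(R/\omega)}{mb^2}.
\]
Since $\sqrt{dk}\le\sqrt d+d\,e^{-R/(8\sqrt\kappa)}$, condition~\eqref{eq-budget} gives $\varrho\le\epsilon^2/(9\log(1/\delta))$.

\textbf{The recursion.} Let $\hat H=\frac1m\sum_j\hat H_j$. By Lemma~\ref{le-hoeff}, $\|\hat H-\nabla^2F(x)\|\le\gamma/8$ with probability at least $1-\omega$. Fix data with this property. For the analysis, let the recursion run for all $R$ steps.

Put $J=\Id-(\hat H+\frac\gamma2\Id)/(2M)$. The update is $Q_t=2JQ_{t-1}-Q_{t-2}+\Xi_t$, where the matrices $\Xi_t=-m^{-1/2}\sum_j\Xi_{j,t}$ are independent and standard Gaussian. Hence
\[
Q_t=\sum_{s=0}^{t-1}\mathsf U_s(J)\,\Xi_{t-s},
\]
where $\mathsf U_s$ is the Chebyshev polynomial of the second kind. In an eigenbasis of $\hat H$, the entries of $Q_t$ are independent centered Gaussians. In the row of an eigenvalue $\lambda$ they have variance $\sum_{s<t}\mathsf U_s(y_\lambda)^2$, where $y_\lambda=1-(\lambda+\gamma/2)/(2M)$.

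\textbf{A returned vector has negative curvature.} If $\lambda>-\gamma/2$, then $0<y_\lambda<1$ and
\[
\mathsf U_s(y_\lambda)^2\le\frac1{1-y_\lambda^2}\le\frac{2M}{\lambda+\gamma/2}.
\]
Let $P$ be the square root of the positive part of $\hat H+\frac\gamma2\Id$. In the eigenbasis, $PQ_t$ is distributed as a diagonal matrix of norm at most $\sqrt{2MR}$ times a standard Gaussian $d\times k$ matrix. Since $k\le d$, Lemma~\ref{le-sing} and a union bound show that, with probability at least $1-\omega$,
\[
\|PQ_t\|^2\le2MR\big(2\sqrt d+\sqrt{2\log(R/\omega)}\big)^2\le24MRd\log(R/\omega)\qquad\text{for all }t\le R .
\]
A returned vector has the form $v=Q_tv'/\|Q_t\|$, with $\|v'\|=1$ and $\|Q_t\|>\mathcal R$. Thus
\[
v^\top\hat Hv+\frac\gamma2\le\|Pv\|^2\le\frac{24M}{100\kappa}\le\frac\gamma4 ,
\]
and $v^\top\nabla^2F(x)v\le-\gamma/8$.

\textbf{A saddle is detected.} Suppose that $\lambda_{\min}(\nabla^2F(x))\le-\gamma$. Then $\hat H$ has an eigenvalue $\lambda\le-7\gamma/8$, for which $y=y_\lambda\ge1+3/(16\kappa)$. Therefore
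\[
\mathsf U_{R-1}(y)\ge\big(y+\sqrt{y^2-1}\big)^{R-1}\ge e^{(R-1)/(4\sqrt\kappa)} .
\]
The Chernoff bound gives $\mathbb P[\chi_k^2\le\omega^2k/4]\le(e\omega^2/4)^{k/2}\le\omega$. Looking only at the row of $\lambda$, we find that with probability at least $1-\omega$,
\[
\|Q_R\|^2\ge\frac{\omega^2k}4\,e^{(R-1)/(2\sqrt\kappa)}\ge\frac{\omega^2d}4\,e^{(R-2)/(4\sqrt\kappa)} .
\]
For $R\ge C\sqrt\kappa\log(\kappa/\omega)$ this exceeds $\mathcal R^2=100\kappa Rd\log(R/\omega)$. So the algorithm returns a vector by round $R$.
\end{proof}

\subsection{Proof of Corollary~\ref{co-escape}}

\begin{proof}
In the given range, $S\ge\sqrt\kappa$ and $d/S\ge4\kappa^2$. Theorem~\ref{th-lower}(ii) then gives
\[
R\ge c\sqrt\kappa\log\frac d{2\kappa S}\ge\frac c2\sqrt\kappa\log\frac dS .
\]
For the upper bound, apply Theorem~\ref{th-escape} with $b=n$, $\omega=1/10$ and $R=\lceil C'\sqrt\kappa\log(d/S)\rceil$, where $C'\ge16$ is a large absolute constant. The condition on $R$ holds because $d/S\ge4\kappa^2$. The condition on $mb$ holds because $mn\ge S\ge\Lambda^2\sqrt d$. Both $\sqrt d$ and $d\,e^{-R/(8\sqrt\kappa)}\le S^2/d$ are at most $S/\Lambda^2$. The factor in front of them in~\eqref{eq-budget} is at most $C\kappa\log^2(d/\delta)$, which is at most $\Lambda^2/2$ for $\kappa\ge\kappa_0$. So~\eqref{eq-budget} holds.
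\end{proof}

\subsection{Proof of Theorem~\ref{th-sosp}}

\begin{proof}
Start at $x=0$ and run at most $K$ epochs. Each epoch uses $b=\lfloor n/K\rfloor$ fresh records at every client. Put $\omega=1/(12K)$.

In an epoch, each client first releases its batch gradient at $x$ through the Gaussian mechanism with parameters $(\epsilon/2,\delta/2)$. Let $g$ be the average of the releases. If $\|g\|>\alpha/2$, move to $x-g/M$. Otherwise run Algorithm~\ref{algo-escape} on the same batches, for $R_{\rm e}$ rounds and with parameters $(\epsilon/2,\delta/2)$. If it returns \textsf{none}, output $x$. If it returns $v$, choose the sign of $v$ so that $\langle g,v\rangle\le0$, and move to $x+\eta v$ with $\eta=\gamma/(8\rho)$. The protocol aborts rather than exceed the stated number of rounds. Each record is used in one epoch, so the protocol is $(\epsilon,\delta)$-ICRL-DP.

By Lemma~\ref{le-hoeff}, Gaussian concentration and the hypotheses, with probability at least $1-\omega$,
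\[
\|g-\nabla F(x)\|\le\tilde O\Big(\frac G{\sqrt{mb}}+\frac{G\sqrt d}{\sqrt m\,b\epsilon}\Big)\le\frac\alpha{400}.
\]
The hypotheses also imply those of Theorem~\ref{th-escape}, since $1\le\kappa^2\le2G/\alpha$. So the guarantees of all epochs hold with probability at least $1-4K\omega=2/3$.

On this event, an output is an $\alpha$-SOSP. A gradient step lowers $F$ by at least $\|g\|^2/(4M)\ge\alpha^2/(16M)$. An escape step changes $F$ by at most
\[
\frac{\eta\alpha}{400}-\frac{\eta^2\gamma}{16}+\frac{\rho\eta^3}6=\eta\alpha\Big(\frac1{400}-\frac1{192}\Big)\le-\frac1{3200}\sqrt{\frac{\alpha^3}\rho}\le-\frac{\alpha^2}{3200M}.
\]
By Assumption~\ref{as-gap}, there are at most $K-1$ steps, of which at most $3200U\sqrt{\rho/\alpha^3}$ are escape steps. The protocol therefore produces an output within the stated number of rounds. For a FOSP, output $x$ as soon as $\|g\|\le\alpha/2$.
\end{proof}

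\subsection{Proof of Corollary~\ref{co-sep}}

\begin{proof}
For small $\alpha$ and large $R_0$, condition~\eqref{eq-regime} holds. Every SOSP is a FOSP, so Theorem~\ref{th-lower}(i) gives $S\ge\sqrt d/13\ge\sqrt\kappa$ in both cases. For an SOSP, Theorem~\ref{th-lower}(ii) then gives $S\ge(d/2\kappa)e^{-CR}$.

For sufficiency, use Theorem~\ref{th-sosp}. Here $K$ and the bound on the number of escapes are constants. We may therefore take $R_{\rm e}=\lfloor\min\{c'R,\,4\sqrt\kappa\log d\}\rfloor$ for a small constant $c'>0$. The factor $R_{\rm e}$ is then logarithmic, and $d\,e^{-R_{\rm e}/(8\sqrt\kappa)}=O(\sqrt d+d\,e^{-cR})$. The condition on $mn$ follows from $mn\ge S$.
\end{proof}

\end{document}
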